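\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,times,fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{caption}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{gLLL}{General LLL}

\newcommand{\Span}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vall}{V_{\mathrm{all}}}
\newcommand{\Vind}{V_{\mathrm{ind}}}
\newcommand{\Last}{\mathrm{Last}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Op}{\mathcal{L}}

\begin{document}

\title{The Price of Vanishing Slack in Focused Stochastic Local Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Achlioptas, Iliopoulos and Kolmogorov proved that focused local search converges when a local lemma condition holds with slack $\delta>0$. Their time bound has a factor $1/\delta$ that is absent from the Moser--Tardos theorem. We determine how much of this factor is necessary. For $m$ flaws, local lemma parameters $\psi_i\le 1$, slack $0\le\delta\le 1/2$, and a starting state drawn from the background measure, the worst-case number of steps under the best flaw choice is
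\[
\Theta\big(\min\{m/\delta,\ m^2/\log m\}\big) \enspace .
\]
Under the cluster expansion form of the condition it is $\Theta(\min\{m/\delta,m^2\})$. When the $\psi_i$ are unrestricted, the quadratic bound of Harvey and Vondr\'ak is optimal. Our lower bounds hold for exact resampling oracles on undirected dependency graphs, and apply to every algorithm that obtains states only by sampling and by calling the oracles. The matching upper bounds allow directed causality graphs and measure distortion, and come from a walk that postpones flaws at random. In particular, no slack is needed in the directed case. In contrast, without slack the two walks of Achlioptas, Iliopoulos and Kolmogorov can take exponential time, for an unfavorable flaw order and starting state.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f_1,\ldots,f_m$ be subsets, called \emph{flaws}, of a finite set of states $\Omega$. A focused local search algorithm looks for a \emph{flawless} state by repeating one move: it picks a flaw containing the current state and \emph{addresses} it, by taking a random action attached to that flaw. The known guarantees for such algorithms are modeled on the Lov\'asz Local Lemma~\cite{EL}.

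\begin{gLLL}
Let $\mu$ be a probability measure on $\Omega$ under which each $f_i$ is independent of the family $\{f_j: j\notin\Gamma(i)\}$, where $i\in\Gamma(i)\subseteq[m]$. A flawless state exists if there are $\psi_1,\ldots,\psi_m>0$ with
\begin{equation}\label{eq:LLL}
\mu(f_i)\prod_{j\in\Gamma(i)}(1+\psi_j)\le\psi_i\qquad\text{for all } i\in[m] \enspace .
\end{equation}
\end{gLLL}

Write $\Psi=\sum_i\psi_i$. For flaws determined by independent variables, with dependence meaning a shared variable, Moser and Tardos~\cite{MT} showed that under~\eqref{eq:LLL} resampling finds a flawless state in at most $\Psi$ expected steps. Harvey and Vondr\'ak~\cite{HV} replaced the variables by \emph{resampling oracles}, which are actions that turn $\mu$ conditioned on $f_i$ back into $\mu$. For undirected graphs they obtained the roughly quadratic bound
\begin{equation}\label{eq:HV}
O\Big(\Psi\cdot\sum_{i}\log(1+\psi_i)\Big) \enspace .
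\end{equation}

Building on~\cite{AI}, Achlioptas, Iliopoulos and Kolmogorov~\cite{AIK} allowed arbitrary actions. Their condition replaces $\mu(f_i)$ by a \emph{charge}, which accounts for how much the actions distort $\mu$, and takes $\Gamma$ from a directed \emph{causality} graph. If this condition holds with a factor $1-\delta$ to spare, then either of two walks, started from $\mu$, stops after $O(\delta^{-1}\sum_i\log(1+\psi_i)+\delta^{-1})$ expected steps. We call $\delta$ the \emph{slack}.

This leaves two questions. First, is the factor $1/\delta$ real? It comes from a union bound over sequences of addressed flaws, so one might hope that a finer analysis, or a better choice of flaws, would restore the Moser--Tardos bound. Second, what happens when $\delta=0$? The proof of~\eqref{eq:HV} passes through Shearer's criterion~\cite{Shearer}, which concerns undirected graphs, and \cite[Section~2.7]{AIK} points out the lack of a directed counterpart.

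We answer both questions. The factor $1/\delta$ is real, even without distortion and even on undirected trees. We construct instances in which almost every state is \emph{far} from all flawless states, so that flaw choice, backtracking and restarts are of no help. On the other hand, a simple randomized flaw choice creates slack of order $1/(1+\Psi)$ on every directed graph. When all $\psi_i\le1$ it gains a further logarithmic factor, which improves~\eqref{eq:HV} even for resampling oracles, and the upper and lower bounds meet at $m^2/\log m$.

\section{Statement of Results}\label{sec:results}

Theorems~\ref{thm:main} and~\ref{thm:variants} are lower bounds for every flaw choice, and Theorem~\ref{thm:lazy} is the upper bound. Theorem~\ref{thm:order} shows that the upper bound fails for the walks of~\cite{AIK}. The first two theorems are instances of one construction, stated as Theorem~\ref{thm:general}. Throughout, $c>0$ is a sufficiently small absolute constant.

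\subsection{Setup}

We work in the framework of~\cite{AIK}. Let $U(\sigma)=\{i:\sigma\in f_i\}$. For each $i\in U(\sigma)$ we are given a distribution $\rho_i(\sigma,\cdot)$ on $\Omega$, other than the point mass at $\sigma$. A \emph{step} addresses some $i\in U(\sigma)$ by drawing the next state from this distribution. The \emph{action digraph} $D$ has an arc $\sigma\xrightarrow{i}\tau$ whenever $\rho_i(\sigma,\tau)>0$. It is \emph{atomic} if no state has two incoming arcs with the same label.

We fix a digraph on $[m]$, with loops allowed, whose out-neighborhoods $\Gamma(i)$ satisfy
\begin{equation}\label{eq:cause}
U(\tau)\subseteq(U(\sigma)\setminus\{i\})\cup\Gamma(i)\qquad\text{for every arc }\sigma\xrightarrow{i}\tau \enspace .
\end{equation}
In the language of~\cite{AIK}, this is any supergraph of the causality digraph. Given a probability measure $\mu>0$ on $\Omega$, the \emph{charge} $\gamma_i$ is the least number such that
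\begin{equation}\label{eq:charge}
\sum_{\sigma\in f_i}\mu(\sigma)\rho_i(\sigma,\tau)\le\gamma_i\,\mu(\tau)\qquad\text{for all }\tau\in\Omega \enspace .
\end{equation}
If equality holds for all $\tau$, then $\gamma_i=\mu(f_i)$ and $\rho_i$ is a \emph{resampling oracle}.

Call $I\subseteq[m]$ \emph{independent} if it contains no distinct $i,j$ with both $j\in\Gamma(i)$ and $i\in\Gamma(j)$. For positive numbers $\psi_i$ and $P\subseteq[m]$, let
\[
\Vall(P)=\prod_{j\in P}(1+\psi_j) \enspace ,\qquad
\Vind(P)=\sum_{I\subseteq P\text{ independent}}\ \prod_{j\in I}\psi_j \enspace .
\]

\begin{definition}
Let $0\le\delta<1$. The \emph{general condition} holds with slack $\delta$ if, for $V=\Vall$,
\begin{equation}\label{eq:cond}
\zeta_i:=\frac{\gamma_i}{\psi_i}\,V(\Gamma(i))\le1-\delta\qquad\text{for all }i\in[m] \enspace .
\end{equation}
The \emph{cluster condition} is the weaker requirement obtained by taking $V=\Vind$.
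\end{definition}

The cluster condition is the algorithmic form of the criterion of~\cite{BFPS}. Let $\theta$ be the distribution of the starting state, and let $\Span(\theta)$ be the union of the sets $U(\sigma)$ over its support. With $V$ as in the condition at hand, put
\[
\xi=\max_\sigma\frac{\theta(\sigma)}{\mu(\sigma)} \enspace ,\qquad T_0=\log_2\xi+\log_2V(\Span(\theta)) \enspace .
\]
For $\delta>0$, Theorems~1 and~2 of~\cite{AIK} give termination within $(T_0+s)/\delta$ steps with probability at least $1-2^{-s}$. The first assumes the general condition and concerns the \emph{simple walk}, which always addresses the present flaw of highest priority in a fixed order. The second assumes the cluster condition and concerns the \emph{recursive walk}, which after addressing $f_i$ recursively clears the flaws in $\Gamma(i)$, again by priority. Both theorems hold for every order.

\subsection{Lower Bounds for Every Flaw Choice}

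Our hard instances have no distortion, and satisfy the independence hypothesis of the classical LLL.

\begin{definition}
Let $G$ be an undirected graph on $[m]$, and let $\Gamma(i)$ consist of $i$ and its neighbors. An instance is \emph{exact on $G$} if, for every $i$, the flaw $f_i$ is independent under $\mu$ of the family $\{f_j:j\notin\Gamma(i)\}$, and $\rho_i$ is a resampling oracle whose arcs do not change $U(\sigma)\setminus\Gamma(i)$.
\end{definition}

\begin{definition}
An instance is \emph{$(L,\alpha)$-hard} if the states from which a flawless state can be reached along fewer than $L$ arcs of $D$ have total measure at most $\alpha$.
\end{definition}

Suppose an algorithm draws $Q$ samples from $\mu$, and otherwise obtains states only by applying actions to states it has already seen. On an $(L,\alpha)$-hard instance it needs $L$ steps, except with probability $Q\alpha$. This remains true if it knows the whole instance and may choose the outcome of every action. We make no claim about algorithms that construct states by other means.

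\begin{theorem}[Main result]\label{thm:main}
For all sufficiently large $m$ and all $0\le\delta\le1/2$, there is an exact instance on a tree with $m$ vertices that satisfies the general condition with slack $\delta$ and all $\psi_i\le1$, and is $(L,e^{-cm})$-hard for
\[
L=\frac{c\,m}{\delta+(\ln m)/m} \enspace .
\]
Moreover, $\mu$ is uniform, $D$ is atomic, and each $\rho_i(\sigma,\cdot)$ is uniform on its support.
\end{theorem}

The logarithm disappears if we weaken the condition or allow one large $\psi_i$. A gap from the Moser--Tardos bound also appears under the symmetric LLL condition.

\begin{theorem}\label{thm:variants}
For all sufficiently large $m$ there are exact instances with $m$ flaws as follows.
\begin{enumerate}[label=(\alph*)]
\item For each $0\le\delta\le1/2$, one that satisfies the cluster condition with slack $\delta$ and all $\psi_i\le1$, and is $\big(cm/(\delta+1/m),\,e^{-cm}\big)$-hard.
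\item For each $e^{-cm}\le\delta\le1/6$, one that satisfies the general condition with slack $\delta$, has $\Psi\le m+1/\delta$ and $\sum_i\log(1+\psi_i)=\Theta(m)$, and is $(cm/\delta,\,e^{-cm})$-hard.
\item For each $d\ge3$, if $m$ is sufficiently large in terms of $d$, one on a tree of maximum degree at most $d$ that has $\mu(f_i)=1/(e(d+1))$ for all $i$, and is $(cm,\,e^{-cm/d})$-hard.
\end{enumerate}
\end{theorem}

Part~(b) shows that no algorithm improves on $T_0/\delta$ as a function of $T_0$ and $\delta$, down to exponentially small slack. Taking $\delta\le1/m$, it also shows that~\eqref{eq:HV} is optimal up to a constant factor. In part~(c), condition~\eqref{eq:LLL} holds with $\psi_i=1/d$, so the Moser--Tardos bound would be $m/d$.

\subsection{A Lazy Walk}

The following walk keeps a set $P$ of flaws waiting to be examined. Each examination is skipped with probability $\epsilon$. A skipped flaw is put aside in a set $K$ until the next phase, unless some step that could have caused it brings it back earlier.

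\begin{algorithm}[H]\caption*{{\bf Lazy Walk} with parameter $\epsilon\in(0,1)$}
\begin{algorithmic}[1]
\State Draw $\sigma$ from $\theta$; \ $K\gets\Span(\theta)$
\While{$K\ne\emptyset$}
  \State $P\gets K$; \ $K\gets\emptyset$ \Comment{A phase begins}
  \While{$P\ne\emptyset$}
    \State $i\gets\min P$; \ $P\gets P\setminus\{i\}$ \Comment{Examine $i$}
    \If{a fresh coin shows heads, which has probability $\epsilon$,}
      \State $K\gets K\cup\{i\}$
    \ElsIf{$\sigma\in f_i$}
      \State Address $f_i$; \ $P\gets P\cup\Gamma(i)$; \ $K\gets K\setminus\Gamma(i)$ \Comment{One step}
    \EndIf
  \EndWhile
\EndWhile
\State \Return $\sigma$
\end{algorithmic}
\end{algorithm}

Between examinations, $P$ and $K$ are disjoint and, by~\eqref{eq:cause}, their union contains $U(\sigma)$. Hence the output is flawless.

\begin{theorem}\label{thm:lazy}
Consider any instance, with any digraph and any $\theta$. Let $0\le\delta<1$ and $s\ge0$.
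\begin{enumerate}[label=(\alph*)]
\item Suppose the cluster condition, or the general condition, holds with slack $\delta$. Let $S\ge\max\{\Psi,1\}$ and $\epsilon=1/(5S)$. With probability at least $1-2^{-s}$, the lazy walk takes at most
\[
\frac{T_0+s+1}{\delta+1/(5S)}\quad\text{steps.}
\]
\item Suppose the general condition holds with slack $\delta$ and all $\psi_i\le1$. Let $S\ge\max\{\Psi,10^8\}$ and $\epsilon=(\ln S)/(4S)$. With probability at least $1-2^{-s}$, the lazy walk takes at most
\[
\frac{T_0+s+\log_2(2S)}{\delta+(\ln S)/(8S)}\quad\text{steps.}
\]
\end{enumerate}
\end{theorem}

If $\theta=\mu$ and all $\psi_i\le1$, then $T_0\le m$, and for large $m$ we may take $S=m$. Together with Theorems~\ref{thm:main} and~\ref{thm:variants}(a), this gives the following, where $m/0=\infty$.

\begin{corollary}\label{cor}
Consider instances with $m$ flaws, $\theta=\mu$, all $\psi_i\le1$, and slack $\delta\in[0,1/2]$. In the worst case, the number of steps that the best flaw choice needs in order to succeed with probability $1/2$ is $\Theta(\min\{m/\delta,\,m^2/\log m\})$ under the general condition, and $\Theta(\min\{m/\delta,\,m^2\})$ under the cluster condition.
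\end{corollary}

\subsection{The Role of Flaw Choice}

Theorem~\ref{thm:lazy} cannot be obtained by sharpening the analysis in~\cite{AIK}, which applies to every flaw order. For those walks, the factor $1/\delta$ persists down to exponentially small slack even when all $\psi_i=1$.

\begin{theorem}\label{thm:order}
For all sufficiently large $m$ and all $0\le\delta\le1/2$, there are an instance with $m$ flaws and a directed causality graph, a starting state, and a flaw order with the following properties. The general condition holds with slack $\delta$, all $\psi_i=1$, and $T_0=O(m)$. With probability at least $1-e^{-cm}$, the simple walk and the recursive walk take at least $\lfloor\min\{m/\delta,\,2^{m/4}\}\rfloor$ steps.
\end{theorem}

On the same instance, the lazy walk takes $O(m^2/\log m)$ steps with high probability.

\subsection{A General Theorem}

Our lower bounds convert a failure of the \emph{existential} LLL at probabilities $\lambda p_i$ into a running time of order $1/\ln\lambda$ per flaw at probabilities $p_i$. Say that a distribution on sets $I\subseteq[m]$ \emph{respects} a graph $G$ if, for every $i$, the event $i\in I$ is independent of the random set $I\setminus\Gamma(i)$.

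\begin{theorem}\label{thm:general}
Let $G$ be a graph on $[m]$ with a spanning tree rooted at $h$, and let $p_1,\ldots,p_m\in(0,1)$. Let $r_v$ be the product of $p_u$ over the vertices $u\ne h$ of the tree path from $v$ to $h$. Let $h\in H\subseteq[m]$, $1<\lambda\le3$ and $b\ge0$, and suppose the following.
\begin{enumerate}[label=(\roman*)]
\item There is a distribution $q$ on \emph{non-empty} subsets of $H$ that respects $G$ and has $q_i:=\Pr_q[i\in I]\le\lambda p_i$ for all $i$.
\item The graph $G-H$ has a matching with $k$ edges, all of whose vertices have $p_i=p$.
\item The numbers $\lambda-1$ and $q(\{h\})$, the numbers $r_v$ and $1-p_v$ for $v\in[m]$, and the numbers $\prod_{i\in I}p_i$ for $I$ in the support of $q$, are all at least $e^{-b}$.
\end{enumerate}
If $L=(pk/6-5b-4)/\ln\lambda$ is positive, then there is an $(L,2e^{-pk/6})$-hard exact instance on $G$ with $\mu(f_i)=p_i$ for all $i$. If, in addition, $\lambda$ and $q$ are rational and every $1/p_i$ is an integer, then $\mu$ can be taken uniform, $D$ atomic, and each $\rho_i(\sigma,\cdot)$ uniform on its support.
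\end{theorem}

The idea is as follows. Resampling according to $q$ never reaches a flawless state, but its charges are too large by a factor $\lambda$. We correct this with a clock whose every tick multiplies the measure of the state by $\lambda$. A long-running clock needs exponentially more measure than independent flaws would leave to states with so few flaws. The matching provides this measure, through a rare component of $\mu$ in which matched flaws are positively correlated. Finally, whichever flaw the algorithm leaves for last is passed along the spanning tree to $h$, where it starts the clock.

\subsection{Comparison with Earlier Work}

For undirected graphs, Harvey and Vondr\'ak~\cite{HV} proved~\eqref{eq:HV} under both conditions, by showing that they leave slack of order $1/\Psi$ in Shearer's criterion. Kolmogorov~\cite{Kol} carried Shearer's criterion over to charges, again for undirected graphs. Theorem~\ref{thm:lazy}(a) is a directed counterpart that does not use this criterion. The time bounds in the later frameworks of~\cite{AIS,Dyn} depend on the inverse of the slack.

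The Moser--Tardos bound $\Psi$ does extend to \emph{commutative} algorithms started from $\mu$; see~\cite{Kol,Ili} and~\cite[Section~4]{HIK}. The closest precedents for our lower bounds are the examples in~\cite[Appendix~A]{HV} and~\cite[Appendix~A]{HIK}. They show that without commutativity the witness tree lemma, which underlies that bound, can fail for particular flaw choices. We show that the bound itself fails, for all flaw choices at once. The hardness result in~\cite[Section~2.2]{HV} concerns the cost of implementing an oracle, rather than the number of calls.

Three ingredients below are borrowed. The view of a resampling oracle as the solution of a transportation problem is from~\cite[Lemma~2.3]{HV}. The tree used for Theorem~\ref{thm:variants}(c) is a standard form of the example of Shearer~\cite{Shearer}. The induction in Lemma~\ref{lem:record} adapts~\cite[Lemma~1]{AIK}.

\begin{remark}
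Theorem~5 of~\cite{AIK} states a lower estimate for the probability of a flaw sequence under atomic resampling oracles. We do not use it, and it does not hold as stated. If the flaws are three independent fair bits and $\theta=\mu$, it would give each flaw probability $1/2$ of being addressed first.
\end{remark}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\subsection{The Measure}

Let $\beta$ be the distribution on subsets of $[m]$ that includes each $i$ independently with probability $p_i$, and let $z=\beta(\emptyset)\le e^{-2pk}$. Define $\nu$ in the same way, except that each matched pair, independently with probability $1/2$, uses a single coin for both of its vertices. Both distributions have full support, have marginals $p_i$, and respect $G$. Since the marginals agree, every mixture of $\beta$ and $\nu$ also respects $G$.

Under $\nu$, a matched pair is absent with probability $(1-p)(1-p/2)\ge(1+p/2)(1-p)^2$. The probability that only a given one of its vertices is present is half of that under $\beta$. Therefore, if $I$ contains at most one matched vertex,
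\begin{equation}\label{eq:room}
\nu(I)\ge\tfrac12(1+p/2)^{k-1}\beta(I)\ge\tfrac13e^{pk/3}\beta(I) \enspace .
\end{equation}

Let $N=\lfloor L\rfloor$, fix a rational $\eta$ with $\frac12e^{-pk/6}\le\eta\le e^{-pk/6}$, and put
\[
a=\max_{v\in[m]}\frac{z}{(1-p_v)r_v}\le ze^{2b} \enspace .
\]
The set $\Omega$ has four kinds of states, with weights $w$.
\begin{itemize}
\item A \emph{start state} $\langle I\rangle$ for each non-empty $I\subseteq[m]$, with flaw set $I$ and weight $\beta(I)$.
\item A \emph{relay state} $[v]$ for each $v\ne h$, with flaw set $\{v\}$ and weight $ar_v$.
\item A \emph{clock state} $(I,t)$ for each $I$ in the support of $q$ and each $t\in\{0,\ldots,N\}$, with flaw set $I$ and weight $a\lambda^{N-t}q(I)/q(\{h\})$. We write $[h]$ for $(\{h\},N)$, which has weight $a=ar_h$.
\item A \emph{filler state} for each $I\subseteq[m]$, with flaw set $I$. Its weight is chosen so that the states with flaw set $I$ have total weight $\beta(I)+\eta\nu(I)$.
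\end{itemize}

\begin{lemma}
Every filler state has positive weight.
\end{lemma}
\begin{proof}
This is clear unless $I$ is the flaw set of a relay or clock state. Such an $I$ contains at most one matched vertex, and $\beta(I)\ge z\prod_{i\in I}p_i\ge ze^{-b}$ by~(iii), since $p_v\ge r_v$ for $v\neq h$. By~\eqref{eq:room}, $\eta\nu(I)\ge ze^{pk/6-b}/6$. The relay and clock states with flaw set $I$ have total weight at most
\[
a\Big(1+\frac{e^b\lambda^{N+1}}{\lambda-1}\Big)\le4ze^{4b}\lambda^N\le4ze^{pk/6-b-4}<\eta\nu(I) \enspace . \qedhere
\]
\end{proof}

Let $\mu=w/(1+\eta)$. Under $\mu$, the set $U(\sigma)$ is distributed as a mixture of $\beta$ and $\nu$. Hence $\mu(f_i)=p_i$, and the flaws have the required independence. The start states have measure $(1-z)/(1+\eta)\ge1-2e^{-pk/6}$.

\subsection{The Actions}

We first prescribe the following actions.
\begin{enumerate}
\item At $\langle I\rangle$ with $|I|\ge2$, addressing $f_i$ stays at $\langle I\rangle$ with probability $p_i$, and otherwise moves to $\langle I\setminus\{i\}\rangle$.
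\item At $\langle\{v\}\rangle$, addressing $f_v$ moves to $[v]$.
\item At $[v]$ with $v\ne h$, addressing $f_v$ moves to $[u]$, where $u$ is the parent of $v$ in the spanning tree.
\item At $(I,t)$ with $t\ge1$, addressing $f_i$ moves to $(J,t-1)$, where $J$ is drawn from $q$ conditioned on $J\setminus\Gamma(i)=I\setminus\Gamma(i)$.
\end{enumerate}
No action for $f_i$ changes $U(\sigma)\setminus\Gamma(i)$. Call the remaining states, namely the filler states and the clock states $(I,0)$, \emph{free}. Let $\In_i(\tau)$ be the sum of $w(\sigma)\rho_i(\sigma,\tau)$ over the states $\sigma\in f_i$ that are not free.

\begin{lemma}\label{lem:inflow}
For every $i$ and $\tau$, $\In_i(\tau)\le p_iw(\tau)$.
\end{lemma}
\begin{proof}
Let $\tau=\langle J\rangle$. If $i\in J$, the only possible source is $\tau$ itself, which contributes at most $p_i\beta(J)$. If $i\notin J$, the only source is $\langle J\cup\{i\}\rangle$, which contributes $(1-p_i)\beta(J\cup\{i\})=p_i\beta(J)$.

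Let $\tau=[v]$, where possibly $v=h$. If $i=v$, then $\In_i(\tau)=\beta(\{v\})=zp_v/(1-p_v)\le p_var_v$. If $i$ is a child of $v$, then $\In_i(\tau)=ar_i=p_iar_v$. For all other $i$ the sum is zero.

Let $\tau=(J,t-1)$ with $1\le t\le N$. Since $q$ respects $G$,
\[
\In_i(\tau)=w(J,t)\cdot\Pr_{I\sim q}\big[i\in I\ \big|\ I\setminus\Gamma(i)=J\setminus\Gamma(i)\big]=\frac{w(\tau)}{\lambda}\,q_i\le p_iw(\tau) \enspace .
\]

Finally, no prescribed action enters a filler state.
\end{proof}

We now complete the actions to resampling oracles. Fix $i$ and $X\subseteq[m]\setminus\Gamma(i)$, and let $B=\{\sigma:U(\sigma)\setminus\Gamma(i)=X\}$. For $\tau\in B$, let $\Delta(\tau)=p_iw(\tau)-\In_i(\tau)$, which is non-negative by Lemma~\ref{lem:inflow}. By independence, $p_iw(B)=w(B\cap f_i)$. No prescribed arc labeled $i$ enters or leaves $B$. Hence $M=\sum_{\tau\in B}\Delta(\tau)$ equals the total weight of the free states in $B\cap f_i$, which is positive because of the filler state of $X\cup\{i\}$.

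For every free $\sigma\in B\cap f_i$ and every $\tau\in B$, set $\rho_i(\sigma,\tau)=\Delta(\tau)/M$. This is not the point mass at $\sigma$, since it gives positive probability to the filler state of $X$. Doing this for all $i$ and $X$ yields $\sum_{\sigma\in f_i}w(\sigma)\rho_i(\sigma,\tau)=p_iw(\tau)$ for all $i$ and $\tau$. Thus the instance is exact on $G$.

All start, relay and clock states are flawed. A path from a start state to a flawless state must therefore follow prescribed arcs until it first meets a free state. To do so it must reach $[h]=(\{h\},N)$ and then use $N$ more arcs. Its length is at least $N+1\ge L$, so the instance is $(L,2e^{-pk/6})$-hard.

\subsection{Making the Instance Uniform and Atomic}

Under the additional hypotheses, all the weights and probabilities above are rational. Choose an integer $Q$ such that all $Q\mu(\sigma)$ and $Q\mu(\sigma)\rho_i(\sigma,\tau)$ are integers. Replace each $\sigma$ by $Q\mu(\sigma)$ copies with the same flaws, and put the uniform measure on the copies. The distribution of the flaw set is unchanged.

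Fix $i$. Give every copy of every $\sigma\in f_i$ exactly $1/p_i\ge2$ outgoing half-arcs, and give every copy of every state one incoming half-arc. The integers $n(\sigma,\tau)=Q\mu(\sigma)\rho_i(\sigma,\tau)/p_i$ have row sums $Q\mu(\sigma)/p_i$ and column sums $Q\mu(\tau)$. So the half-arcs can be paired to form $n(\sigma,\tau)$ arcs from copies of $\sigma$ to copies of $\tau$, for all $\sigma$ and $\tau$. The resulting digraph is atomic, and following a uniformly random arc labeled $i$ is a resampling oracle. Every new arc projects to an old arc with the same label, so exactness and hardness are preserved. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:variants}}

In each case we specify a graph on at most $2m/3$ vertices. We arrange the remaining vertices in a binary tree $\mathcal B$ of depth at most $\log_2m$, attached to that graph by one edge at its root. The spanning tree is a breadth-first tree from $h$. The edges of $\mathcal B$ split into three matchings, so~(ii) holds with $k\ge m/10$ for large $m$, provided $p_i$ is constant on $\mathcal B$.

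Except in Theorem~\ref{thm:variants}(c), the vertices of $\mathcal B$ get $p_i=1/20$ and $\psi_i=1/3$, and the vertex to which $\mathcal B$ is attached has $\psi\le1/3$. Thus $\zeta_i\le\frac3{20}(\frac43)^4<\frac12\le1-\delta$ for $i\in\mathcal B$. Also $pk/6\ge m/1200$. So if~(i) and~(iii) hold with $b\le m/10^4$ and $m$ is large, Theorem~\ref{thm:general} gives an instance that is
\begin{equation}\label{eq:hard}
\Big(\frac{m}{4000(\lambda-1)},\ 2e^{-m/1200}\Big)\text{-hard.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H$ be a star with center $h$ and $n=\lfloor m/10^5\rfloor$ leaves, and attach $\mathcal B$ to $h$. Let
\[
x=\frac{1+1/n}{20(1-\delta)}\le\frac15 \enspace ,\qquad \psi_h=\frac1n \enspace ,\qquad p_h=\frac1{\lceil8n(1-x)^{-n}\rceil}\ge\frac{(1-x)^n}{9n} \enspace .
\]
Each leaf gets $p_i=1/20$ and $\psi_i=x/(1-x)\le1/4$. For a leaf, $\zeta_i=(1+1/n)/(20x)=1-\delta$. For the center,
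\[
\zeta_h=np_h\Big(1+\frac1n\Big)\cdot\frac43\cdot(1-x)^{-n}\le\frac13 \enspace .
\]

Choose a rational $y$ with $\ln(9n)/n\le y-x\le2\ln(9n)/n$, and let $\lambda=20y$. For large $m$ we have $1+1/n\le\lambda\le3$ and $\lambda-1=O(\delta+(\ln m)/m)$. Let $q$ include each leaf independently with probability $y$, and include $h$ exactly when no leaf is included. The resulting set is never empty, and $q$ respects $G$. Each leaf has $q_i=\lambda p_i$, and
\[
q_h=(1-y)^n\le(1-x)^n\big(1-(y-x)\big)^n\le\frac{(1-x)^n}{9n}\le p_h \enspace .
\]
So~(i) holds. For large $m$, condition~(iii) holds with $b=3n$. Indeed, each of $20^{-n}$, $p_h$ and $q(\{h\})\ge(17/20)^n$ is at least $e^{-3n}$, and the other quantities are at least $m^{-O(1)}$. The theorem follows from~\eqref{eq:hard} and the last sentence of Theorem~\ref{thm:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variants}]
In parts~(a) and~(b), $\mathcal B$ is attached to an extra vertex $g\notin H$, whose only other neighbor is $h$.

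(a) Let $H$ be a clique on $n=\lfloor m/2\rfloor$ vertices, with $p_i=(1-\delta)/(n+2)$ and $\psi_i=1$. Let $p_g=1/(20n)$ and $\psi_g=1/n$. For $i\in H$ we have $\Vind(\Gamma(i))\le1+n+n\psi_g=n+2$, so $\zeta_i\le1-\delta$. Also $\zeta_g\le\frac1{20}(1+\frac1n)\cdot2\cdot\frac43<\frac12$. Let $q$ be uniform on the singletons of $H$, and let $\lambda=(n+2)/(n(1-\delta))$. Then $2/n\le\lambda-1=O(\delta+1/m)$, and~(i) and~(iii) hold with $b=O(\log m)$. Apply~\eqref{eq:hard}.

(b) Let $H=\{h\}$, with $p_h=1-3\delta$ and $\psi_h=1/\delta$. Let $p_g=\delta^2/20$ and $\psi_g=\delta$. Then $\zeta_h=(1-3\delta)(1+\delta)^2\le1-\delta$ and $\zeta_g=(1+\delta)^2/15<1/2$. The claims about $\Psi$ and $\sum_i\log(1+\psi_i)$ are immediate. Let $q$ be the point mass at $\{h\}$, and let $\lambda=1/p_h$, so that $3\delta\le\lambda-1\le6\delta$. Conditions~(i) and~(iii) hold with $b=O(\log m+\log(1/\delta))$, which is at most $m/10^4$ when $c$ is small. Apply~\eqref{eq:hard}.

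(c) Every vertex gets $p_i=p=1/(e(d+1))$. Let $\lambda=1+6/d$. Then
\begin{equation}\label{eq:super}
1>\lambda p>\frac1{e(d-1)}\ge\max_{0\le y\le1}y(1-y)^{d-1} \enspace .
\end{equation}
Let $y_0=\lambda p$ and, while $y_j<1$, let $y_{j+1}=\min\{1,\lambda p/(1-y_j)^{d-1}\}$. By~\eqref{eq:super}, this sequence grows at least geometrically until it reaches $y_\ell=1$ for some $\ell=\ell(d)\ge1$. Let $H$ be the complete $(d-1)$-ary tree of height $\ell$, let $h$ be one of its leaves, and attach $\mathcal B$ to $h$. All degrees are at most $d$.

Mark each vertex of $H$ at height $j$ independently with probability $y_j$. Let $q$ be the distribution of the set of marked vertices with no marked child. This set is non-empty because the root is always marked, and it contains each vertex with probability at most $\lambda p$. The membership of a vertex depends on marks that none of its non-neighbors uses, so $q$ respects $G$. Marking exactly the path from the root to $h$ shows that $q(\{h\})>0$. Since $H$ and $q$ depend only on $d$, condition~(iii) holds with $b=O_d(\log m)$. For $m$ large in terms of $d$, Theorem~\ref{thm:general} gives $L\ge(pm/120)/(6/d)\ge cm$, and $2e^{-pk/6}\le e^{-cm/d}$.
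\end{proof}

\section{Proof of Theorem~\ref{thm:lazy}}

\subsection{Bounding the Probabilities of Records}

For $P\ne\emptyset$ with $i=\min P$, write $P^-=P\setminus\{i\}$ and $P^+=P^-\cup\Gamma(i)$. An examination has sign $+$ if it addresses the flaw and sign $-$ otherwise. It replaces $P$ by $P^+$ or $P^-$ accordingly. A \emph{script from $P$} is a finite sequence of signs that takes $P$ to $\emptyset$ in this way. It determines the index examined at each position.

Let $\Last(W)$ be the set of indices that are examined in the script $W$ and whose last examination has sign $-$. Within a phase, an index leaves $K$ only by returning to $P$, and it is then examined again. So at the end of a phase with script $W$, the set $K$ consists of those $i\in\Last(W)$ whose last coin showed heads.

Given numbers $g_i\ge0$, let $g(W)$ be the product of $g_i$ over the examinations in $W$ with sign $+$. For $A\subseteq[m]$, let $A_\epsilon$ be the random subset that keeps each element independently with probability $\epsilon$. For a non-negative function $\Phi$ on subsets of $[m]$ and $P\ne\emptyset$, define
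\[
(\Op\Phi)(P)=\sum_{W\text{ from }P}g(W)\;\E\,\Phi\big(\Last(W)_\epsilon\big) \enspace .
\]

\begin{lemma}\label{lem:record}
Let $\Lambda\ge1$ and $g_i\ge\Lambda(1-\epsilon)\gamma_i$ for all $i$. Suppose $\Phi\ge1$, and $\Op\Phi\le\Phi$ on non-empty sets. Then the lazy walk takes $t$ or more steps with probability at most $\xi\,\Phi(\Span(\theta))\,\Lambda^{-t}$.
\end{lemma}
\begin{proof}
We may assume that $t$ is an integer. Modify the walk so that after its $t$-th step it treats every flaw as absent. The modified walk halts with probability one. Its \emph{record} is $(W_1,K_1,\ldots,W_r,K_r)$, where $W_j$ is the script of phase $j$ and $K_j$ is the set $K$ at the end of that phase. Thus $W_j$ is a script from $K_{j-1}\neq\emptyset$, where $K_0=\Span(\theta)$, and $K_r=\emptyset$.

Fix a record. To each of its examinations we attach a necessary event and a factor.
\begin{itemize}
\item An examination of $i$ with sign $+$ requires tails and a current state in $f_i$. Its factor is $(1-\epsilon)\gamma_i$.
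\item The last examination in phase $j$ of an index $i\in\Last(W_j)$ requires heads if $i\in K_j$, and tails otherwise. Its factor is $\epsilon$ or $1-\epsilon$, respectively.
\item Every other examination has factor $1$.
\end{itemize}
We claim that, for every $n$ and $\tau$, the probability that the first $n$ examinations have the recorded signs, meet these requirements, and leave the walk at $\tau$ is at most $\xi\mu(\tau)$ times the product of the first $n$ factors. For $n=0$ this is the definition of $\xi$. An examination with sign $+$ preserves the claim by~\eqref{eq:charge}, since its coin is independent of the past. An examination with sign $-$ preserves it because the state does not change and the coin is again independent of the past.

Summing over $\tau$, a record with $T$ steps satisfies
\[
\Lambda^T\Pr[\text{the record occurs}]\le\xi\prod_{j=1}^rg(W_j)\Pr\big[\Last(W_j)_\epsilon=K_j\big] \enspace .
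\]
By induction on $r$, using $\Phi(\emptyset)\ge1$ and $\Op\Phi\le\Phi$, the right side sums to at most $\xi\Phi(K_0)$ over the records with at most $r$ phases, for any initial set $K_0$. Hence the number of steps $T$ of the modified walk satisfies $\E\Lambda^T\le\xi\Phi(\Span(\theta))$. The lemma follows from Markov's inequality.
\end{proof}

\subsection{Proof of Part (a)}

Since $\Vind\le\Vall$, it suffices to treat the cluster condition. Let $V=\Vind$, $g_i=\gamma_i/(1-\delta)$ and $\Lambda=e^{\delta+\epsilon}$. Then $g_i\ge\Lambda(1-\epsilon)\gamma_i$ and $g_iV(\Gamma(i))\le\psi_i$.

Let $i=\min P$. Splitting an independent set into two parts gives $V(P^+)\le V(P^-\setminus\Gamma(i))\,V(\Gamma(i))$. Also, $i$ can be added to every independent subset of $P^-\setminus\Gamma(i)$. Therefore
\[
V(P^-)+g_iV(P^+)\le V(P^-)+\psi_iV(P^-\setminus\Gamma(i))\le V(P) \enspace .
\]
By induction on a bound for the length of the scripts, $\sum_{W\text{ from }P}g(W)\le V(P)$.

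Take $\Phi=2V-1$. The script from $P$ with no $+$ sign has $g(W)=1$ and $\Last(W)=P$, and $\E V(P_\epsilon)\le1+\epsilon(V(P)-1)$. The other scripts have total weight at most $V(P)-1$, and each has $\E V(\Last(W)_\epsilon)\le\prod_j(1+\epsilon\psi_j)\le e^{1/5}$. Since $\epsilon\le1/5$,
\[
(\Op\Phi)(P)\le1+(V(P)-1)\big(2\epsilon+2e^{1/5}-1\big)\le1+2(V(P)-1)=\Phi(P) \enspace .
\]
By Lemma~\ref{lem:record}, the walk takes $t$ or more steps with probability at most $2^{T_0+1}e^{-(\delta+\epsilon)t}$. \qed

\subsection{Proof of Part (b)}

With the larger $\epsilon$, the postponed flaws can cost a factor $e^{\epsilon S}=S^{1/4}$ per phase. We give up half of the slack created by the coins, and recover a factor $O(\sqrt\epsilon)$ per phase in return.

Let $V=\Vall$, $\eta=\epsilon/2$ and $\Lambda=e^{\delta+\eta}$, and set $g_i=e^{-\eta}\psi_i/V(\Gamma(i))$. By~\eqref{eq:cond}, $g_i\ge e^{\delta-\eta}\gamma_i\ge\Lambda(1-\epsilon)\gamma_i$.

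The map $y\mapsto\big(g_i\prod_{j\in\Gamma(i)}(1+y_j)\big)_{i\in[m]}$ is continuous and monotone on non-negative vectors, and sends $\psi$ to $e^{-\eta}\psi$. Its iterates from $\psi$ therefore decrease to a fixed point $\phi$, with $0<g_i\le\phi_i\le\psi_i\le1$. Define
\[
V'(P)=\prod_{j\in P}(1+\phi_j) \enspace ,\qquad x_i=\frac{\phi_i}{1+\phi_i}\le\frac12 \enspace ,\qquad a_i=\ln\frac{1+\psi_i}{1+\phi_i} \enspace ,\qquad a(P)=\sum_{j\in P}a_j \enspace .
\]
Thus $g_iV'(\Gamma(i))=\phi_i$ and $V(P)=V'(P)e^{a(P)}$. Let $\kappa=\sqrt\eta/6$.

\begin{lemma}\label{lem:gap}
For every $i$, we have $a_i\ge\eta x_i$ and $x_i\,a(\Gamma(i))\le(1-\kappa)a_i$.
\end{lemma}
\begin{proof}
Write $x=x_i$ and $u=\ln(\psi_i/\phi_i)$. Dividing $\psi_i=e^\eta g_iV(\Gamma(i))$ by $\phi_i=g_iV'(\Gamma(i))$ gives $u=\eta+a(\Gamma(i))$. Also $a_i=F(u)$, where $F(v)=\ln(1-x+xe^v)$. The function $F$ is convex, with $F(0)=0$ and $F'(0)=x$. So $a_i\ge xu\ge x\eta$.

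It remains to show that $x(u-\eta)\le(1-\kappa)F(u)$. If $u\le\sqrt\eta$, then $x(u-\eta)\le(1-\sqrt\eta)xu\le(1-\kappa)F(u)$. Suppose $u>\sqrt\eta$. Since $x\le1/2$, for $0\le v\le1$ we have
\[
F'(v)\ge\frac{2xe^v}{1+e^v}=x\big(1+\tanh(v/2)\big)\ge x(1+2v/5) \enspace .
\]
By convexity, $F(u)/u\ge F(\sqrt\eta)/\sqrt\eta\ge x(1+\sqrt\eta/5)$. Hence $xu\le F(u)/(1+\sqrt\eta/5)\le(1-\kappa)F(u)$.
\end{proof}

Let $X(P)=V'(P)\,a(P)$.

\begin{lemma}\label{lem:phase}
For every $P$,
\[
\sum_{W\text{ from }P}g(W)\le V'(P)\qquad\text{and}\qquad\sum_{W\text{ from }P}g(W)\,a(\Last(W))\le X(P)/\kappa \enspace .
\]
\end{lemma}
\begin{proof}
Let $Y(W)\ge a(\Last(W))$ be the sum of $a_i$ over all examinations in $W$, counted with multiplicity. Let $A_n(P)$ and $B_n(P)$ be the sums of $g(W)$ and of $g(W)Y(W)$, respectively, over the scripts from $P$ of length at most $n$. We show by induction on $n$ that $A_n\le V'$ and $B_n\le X/\kappa$. Both bounds are clear if $n=0$ or $P=\emptyset$.

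Otherwise let $i=\min P$. We have $g_iV'(P^+)\le\phi_iV'(P^-)$ and $a(P^+)\le a(P^-)+a(\Gamma(i))$. Thus
\[
A_n(P)=A_{n-1}(P^-)+g_iA_{n-1}(P^+)\le(1+\phi_i)V'(P^-)=V'(P) \enspace .
\]
Using Lemma~\ref{lem:gap} in the last inequality,
\begin{align*}
B_n(P)&=a_iA_n(P)+B_{n-1}(P^-)+g_iB_{n-1}(P^+)\\
&\le a_iV'(P)+\frac{V'(P^-)}{\kappa}\Big((1+\phi_i)\,a(P^-)+\phi_i\,a(\Gamma(i))\Big)\\
&=\frac{V'(P)}{\kappa}\Big(\kappa a_i+a(P^-)+x_i\,a(\Gamma(i))\Big)\le\frac{X(P)}{\kappa} \enspace . \qedhere
\end{align*}
\end{proof}

For every $A\subseteq[m]$,
\[
\E X(A_\epsilon)=\sum_{j\in A}a_j\,\epsilon(1+\phi_j)\prod_{l\in A\setminus\{j\}}(1+\epsilon\phi_l)\le2\epsilon e^{\epsilon S}a(A) \enspace .
\]
By Lemma~\ref{lem:phase}, and since $S\ge10^8$,
\[
\Op X\le\frac{2\epsilon e^{\epsilon S}}{\kappa}\,X=\frac{6\sqrt{2\ln S}}{S^{1/4}}\,X\le\frac X2 \enspace .
\]
The first part of Lemma~\ref{lem:gap} gives
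\[
V'(P)-1=V'(P)\Big(1-\prod_{j\in P}(1-x_j)\Big)\le V'(P)\sum_{j\in P}x_j\le X(P)/\eta \enspace .
\]
Hence $\Phi=1+2X/\eta$ satisfies $\Op\Phi\le V'+X/\eta\le\Phi$. Finally, $X(P)\le V'(P)e^{a(P)}=V(P)$, so $\Phi\le5V/\epsilon\le2SV$. By Lemma~\ref{lem:record}, the walk takes $t$ or more steps with probability at most $2S\cdot2^{T_0}e^{-(\delta+\epsilon/2)t}$. \qed

\section{Proof of Theorem~\ref{thm:order}}

Let $N=\lfloor\min\{m/\delta,2^{m/4}\}\rfloor$. The states are the pairs $(z,t)\in\{0,1\}^m\times[N]$, with weight $(1-\delta)^t$, and one flawless state $*$, with weight $4^mN$. Let $\mu$ be proportional to these weights, and let $f_i=\{(z,t):z_i=1\}$.

If $t\ge2$ and $i$ is the least index with $z_i=1$, then addressing $f_i$ at $(z,t)$ replaces $z_1,\ldots,z_i$ by fresh fair bits and decreases $t$ by one. In every other case it moves to $*$. Thus~\eqref{eq:cause} holds with $\Gamma(i)=\{1,\ldots,i\}$.

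A state $(z,t-1)$ has at most one incoming arc labeled $i$. That arc has probability $2^{-i}$ and comes from a state of weight $(1-\delta)^t$. The states other than $*$ have total weight at most $(1-\delta)2^mN\le(1-\delta)2^{-i}4^mN$. Hence $\gamma_i\le(1-\delta)2^{-i}$, and the general condition holds with slack $\delta$ and all $\psi_i=1$.

Start at $(1^m,N)$. Then $\xi\le2\cdot4^mN(1-\delta)^{-N}$. Since $\delta N\le m$ and $N\le2^{m/4}$, we get $T_0=O(m)$.

Give smaller indices higher priority. Every $\Gamma(i)$ is an initial segment of $[m]$, so both walks always address the present flaw of least index. Ignore the coordinate $t$, and let $T$ be the number of steps after which this rule takes $z$ from $1^m$ to $0^m$. Both walks take $\min\{N,T\}$ steps, so it suffices to show that $T\ge2^{m/4}$ with probability at least $1-e^{-cm}$.

Draw in advance, for each $i$, the infinite sequence of fresh values for the bit $z_i$. By the Chernoff bound and a union bound, with probability at least $1-e^{-cm}$, for every $i$ and every $k\ge m/2$ the first $k$ values for $z_i$ include at least $k/3$ ones. Assume that this event holds and that $T$ is finite.

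Let $M_i$ be the number of steps that address a flaw of index at least $i$, so that $M_1=T$ and $M_{m+1}=0$. These are exactly the steps that redraw $z_i$. While $z_i=1$, no flaw of larger index is addressed, so the next step to redraw $z_i$ addresses $f_i$. Consequently,
\[
M_i-M_{i+1}=1+\#\{\text{ones among the first $M_i$ fresh values for $z_i$}\} \enspace .
\]
In particular, $M_i\ge m-i+1$. For $i\le m/2$ we therefore have $M_i-M_{i+1}\ge M_i/3$, that is, $M_i\ge\frac32M_{i+1}$. It follows that $T\ge(3/2)^{\lfloor m/2\rfloor}\ge2^{m/4}$ for large $m$. \qed

\end{document}
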